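# Covert Communication over Alarm Two-Way Channels: The Exact Key Cost of Maximal Throughputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider covert communication over binary-input discrete memoryless two-way channels on which simultaneous transmissions can raise an alarm. Erdoğan, Kann, Nosratinia and Bloch gave an outer bound on the throughputs and stated that it is attained without a key when both links are better than the eavesdropper's. We drop this hypothesis, assuming only their square-root-law conditions and that both links have positive, finite relative entropy. For adaptive encoders with private randomness, we determine the least key throughput needed at every Pareto-maximal point of the outer bound. This gives a necessary and sufficient condition for the whole bound to be attained at zero key throughput. We also obtain the entire capacity region at every key throughput when each link is physically degraded in one direction or the other and the users' outputs are independent given the inputs and the eavesdropper's output. Finally, we correct the earlier keyless statement: if the users' joint output has full support, keyless codes cannot improve on public time-sharing.

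## I. Introduction

A transmitter that must remain undetected can typically send only on the order of $\sqrt n$ nats in $n$ channel uses [2]. The optimal constant is known for discrete memoryless channels [3], [4]. For binary inputs, the key needed to attain it is proportional to the excess of the eavesdropper's relative entropy over the receiver's [4].

Throughputs and key requirements have also been characterized for multiple-access channels [5], [6], and covert key expansion is studied in [7]. In two-way wiretap channels, one user can supply key to the other [8], [9], and a random schedule can confuse the eavesdropper [9].

The closest work to ours is that of Erdoğan, Kann, Nosratinia and Bloch [1], who introduced alarm two-way channels and proved an outer bound $\mathcal R$. Their main result [1, Thm. 5.2] states that keyless codes attain $\mathcal R$ if each link has a larger relative entropy than the corresponding link to the eavesdropper. They suggest that cooperation can relax this condition, but give no region for that case. They also leave open a converse that accounts for the randomness needed for covertness [1, Sec. VI-C]. Under the assumptions of Section III, our contributions are i) the exact key throughput at every maximal point of $\mathcal R$, with no degradedness hypothesis; ii) a necessary and sufficient condition for $\mathcal R$ to be attained at zero key throughput; iii) the capacity region at every key throughput for the class we call ordered channels; iv) a proof that keyless codes are confined to the public time-sharing region when the users' joint output has full support. The last result shows that [1, Thm. 5.2] is false as stated. Its formula becomes correct once a key of $o(\sqrt n)$ nats is allowed.

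The main difficulty is that adaptive users may extract a key from their correlated noise, whose entropy is of order $n$. We show that at maximal throughput they can use only its Gács–Körner common part [10]. The argument relies on a hypercontractivity inequality [11], [12], which we propagate through the protocol in the spirit of Beigi and Gohari [13]; see also [14] for sources with limited interaction. For ordered channels we adapt the dependence balance method of Hekstra and Willems [15].

Sections II and III fix the notation and the model. Section IV contains preliminary lemmas. Section V states the results, and Section VI proves them. Two technical proofs are in the appendices.

## II. Notation

Logarithms are natural and $[u]^+=\max(u,0)$. We write $\mathbb H$, $\mathbb I$, $\mathbb D$ and $\mathbb V$ for entropy, mutual information, relative entropy and total variation distance. When $i\in\{1,2\}$ is a user, $j=3-i$ is the other one. A point of a subset of $\mathbb R_+^2$ is *maximal* if no other point of the set dominates it componentwise. A quantity is *negligible* if it is at most $e^{-c\sqrt n}$ for some $c>0$ and all large $n$. Lengths of bit strings are given in nats, and we ignore their rounding.

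## III. Two-Way Covert Communication Model

The memoryless channel $W_{Y_1Y_2Z|X_1X_2}$ has binary inputs and finite outputs. User $i$ sends $X_i$ and observes $Y_i$, and the eavesdropper observes $Z$. We call the input $1$ a *pulse* and the pair $(1,1)$ a *collision*. A slot without collision is in *state* $X=0$ if both users are silent, and in state $X=i$ if User $i$ pulses. Let $Q_x$ be the law of $Z$ in state $x$.

Let $P_{i,p}$ and $Q_{i,p}$ be the laws of $Y_j$ and $Z$ when User $j$ is silent and User $i$ pulses with probability $p$. Set
$$D_i=\mathbb D(P_{i,1}\|P_{i,0}),\qquad E_i=\mathbb D(Q_i\|Q_0).$$

**Standing assumptions.** As in [1]:

- Some alarm symbol of $Z$ has positive probability under a collision and zero probability in all three states.
- $Q_1,Q_2\ll Q_0$, and $Q_0$ is not a convex combination of $Q_1$ and $Q_2$.

We also assume $0<D_1,D_2<\infty$. The channels called physically degraded in [1] are those with $D_1>E_1$ and $D_2>E_2$.

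User $i$ has a message $W_i$, uniform on $M_i$ values, and finite-valued private randomness $R_i$. The users share a key $S$, uniform on $K$ values. These five variables are independent. The input $X_{i,t}$ is a function of the *view*
$$V_{i,t}=(W_i,S,R_i,Y_i^{t-1}),$$
and User $i$ decodes $W_j$ from $V_{i,n+1}$. Let $P_e$ be the probability that either user errs, and let $\widehat Q^n$ be the law of $Z^n$. A code is *deterministic* if $R_1,R_2$ are constant and *keyless* if $K=1$. The codes of [1] are both.

**Definition 3.1.** Fix $\delta>0$. For $\kappa\ge0$, the region $\mathcal C(\kappa)$ consists of all $r\in\mathbb R_+^2$ for which some sequence of codes satisfies $P_e\to0$ and
$$\liminf\frac{\log M_i}{\sqrt{n\delta}}\ge r_i,\qquad \limsup\frac{\log K}{\sqrt{n\delta}}\le\kappa,\qquad \limsup\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta .$$
The region $\mathcal C_\emptyset$ is defined in the same way with keyless codes.

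By a diagonal argument, it suffices to meet each displayed requirement within an arbitrarily small constant.

For a state $x$, form the bipartite graph on $\mathcal Y_1\sqcup\mathcal Y_2$ whose edges are the output pairs of positive probability. Let $c_x(y)$ be the connected component of the vertex $y$. In state $x$ we have $c_x(Y_1)=c_x(Y_2)$, and this is the common part of [10]. Define
$$H_x=\mathbb H(c_x(Y_1)\mid Z,X=x),\qquad x\in\{0,1,2\}.$$

**Definition 3.2.** The channel is

- *exposed* if there is a function $\phi$ such that, for $j=1,2$, $c_0(Y_j)=\phi(Z)$ almost surely in each state in which User $j$ is silent;
- *fully noisy* if every pair $(y_1,y_2)$ has positive probability in each state;
- *ordered* if $Y_1$ and $Y_2$ are independent given $Z$ in each state and if, for each $i$, one of the Markov chains $X_i-Y_j-Z$ and $X_i-Z-Y_j$ holds when User $j$ is silent.

A fully noisy channel is exposed and has $H_1=H_2=0$.

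Let $h_i=Q_i/Q_0-1$ on the support $\mathcal Z_0$ of $Q_0$, with norms and inner products taken in $L^2(Q_0)$. The sets
$$\mathcal A=\{a\in\mathbb R_+^2:\|a_1h_1+a_2h_2\|\le\sqrt2\},\qquad 
\mathcal A_{\rm PTS}=\{a\in\mathbb R_+^2:a_1\|h_1\|+a_2\|h_2\|\le\sqrt2\}$$
are compact and convex. The region of [1, Thm. 5.2] is
$$\mathcal R=\{r\in\mathbb R_+^2: r_1\le a_1D_1,\ r_2\le a_2D_2\text{ for some }a\in\mathcal A\}.$$
Replacing $\mathcal A$ by $\mathcal A_{\rm PTS}$ gives the public time-sharing triangle $\mathcal R_{\rm PTS}$ of [1, Thm. 5.1].

Finally, let $\mathcal K_i$ be the convex hull of the continuous curve
$$\big(d_i(p),e_i(p)\big)=\tfrac1p\big(\mathbb D(P_{i,p}\|P_{i,0}),\ \mathbb D(Q_{i,p}\|Q_0)\big),\qquad p\in[0,1],$$
whose value at $p=0$ is $(0,0)$. This set is compact and contains $(D_i,E_i)$.

## IV. Preliminaries: Covert Process

We repeatedly use the Taylor expansion
$$\mathbb D(Q_0(1+g)\|Q_0)=(\tfrac12+o(1))\|g\|^2\qquad(g\to0).\tag{1}$$

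### A. Secret Time-Sharing

The sparse schedule of [1] uses on the order of $n^{1/4}$ common secret nats. We instead cut time into $B$ blocks and use one secret bit per block to decide which user gets its first half.

**Lemma 4.1.** Fix $a\in\mathbb R_+^2$ and $B$. Let $\ell=\lfloor n/2B\rfloor$, $\alpha_i=a_i\sqrt{n\delta}/(B\ell)$, $\Pi_i=Q_{i,\alpha_i}^{\otimes\ell}$ and $\Pi=\frac12(\Pi_1\otimes\Pi_2+\Pi_2\otimes\Pi_1)$. Then
$$\limsup_n B\,\mathbb D(\Pi\|Q_0^{\otimes2\ell})\le\frac\delta2\|a_1h_1+a_2h_2\|^2+\frac{\delta^2}{2B}\|a_1h_1-a_2h_2\|^4 .$$

*Proof.* Write $Q_{1,\alpha_1}=\bar Q(1+g)$ and $Q_{2,\alpha_2}=\bar Q(1-g)$, where $\bar Q$ is their average. Then $v=\mathbb E_{\bar Q}g^2$ satisfies $nv\to\delta\|a_1h_1-a_2h_2\|^2$. Every one-letter marginal of $\Pi$ is $\bar Q$, so
$$\mathbb D(\Pi\|Q_0^{\otimes2\ell})=2\ell\,\mathbb D(\bar Q\|Q_0)+\mathbb D(\Pi\|\bar Q^{\otimes2\ell}).$$
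The last term is at most the logarithm of the second moment of the likelihood ratio under $\bar Q^{\otimes 2\ell}$, which is
$$\log\tfrac12\big[(1+v)^{2\ell}+(1-v)^{2\ell}\big]\le\log\cosh(2\ell v)\le2\ell^2v^2 .$$
Apply (1) to the first term. ∎

**Lemma 4.2.** If two laws on $\mathcal Z_0^n$ are at negligible total variation distance, their relative entropies with respect to $Q_0^{\otimes n}$ differ by $o(1)$.

*Proof.* Let $\nu$ be the distance. By maximal coupling and Fano's inequality, the entropies differ by at most $O(n\nu)+o(1)$. The expectations of $\log Q_0^{\otimes n}$ differ by $O(n\nu)$. ∎

### B. Coding over One Segment

Call $(d,e,f)$ *admissible* for User $i$ if either $(d,e)\in\mathcal K_i$ and $f=0$, or $(d,e,f)=(D_i,E_i,H_i)$. The next lemma combines the codes of [4] with channel prefixing [16] and privacy amplification.

**Lemma 4.3.** Fix an admissible triple, $\beta\ge0$ and $\epsilon>0$. Let $\ell$ be of order $n$ and let $\alpha=\beta\sqrt n/\ell$. Suppose User $i$ has messages $W,W'$ of lengths $m,m'$ and shares a key of length $k$, all independent and uniform, and that
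$$m+m'\le[\beta d-\epsilon]^+\sqrt n,\qquad m'+k\ge(\beta e+\epsilon)\sqrt n,\qquad m''\le[\beta f-\epsilon]^+\sqrt n .$$
Then there is a code for $\ell$ slots, with User $j$ silent, such that:

1. Except with negligible probability, User $j$ recovers $(W,W')$ and both users compute the same string $F$ of length $m''$.
2. The law of $(W,F,Z^\ell)$ is negligibly far from the product of the uniform law and $Q_{i,\alpha}^{\otimes\ell}$.

The code can be taken deterministic if $(d,e)=(D_i,E_i)$.

*Proof.* See Appendix A. ∎

### C. Constraints on Every Code

Let $G=(W_1,W_2,S)$ and define
$$N_i=\sum_t\mathbb P(X_{i,t}=1),\quad \pi_{i,t}=\mathbb P(X_{i,t}=1\mid G,V_{j,t}),\quad L_i=\sum_t\mathbb I(X_{i,t};Y_{j,t}\mid G,V_{j,t}).$$
The following is the outer bound of [1] with the slack $L_i$ retained.

**Lemma 4.4.** For any sequence of codes achieving $r$, collisions have probability zero for large $n$. Along a subsequence, $N_i/\sqrt{n\delta}\to a_i$ for some $a\in\mathcal A$, and
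$$\log M_i-o(\sqrt n)\le\sum_t\mathbb E\,\mathbb D(P_{i,\pi_{i,t}}\|P_{i,0})=N_iD_i-L_i .\tag{2}$$
In particular, $r_i\le a_iD_i$.

*Proof.* A collision of positive probability makes $\mathbb D(\widehat Q^n\|Q_0^{\otimes n})$ infinite. Without collisions, superadditivity and convexity give
$$\delta+o(1)\ge\sum_t\mathbb D(P_{Z_t}\|Q_0)\ge n\,\mathbb D\Big(Q_0\big(1+\tfrac{N_1h_1+N_2h_2}{n}\big)\Big\|Q_0\Big).\tag{3}$$
The perturbation therefore tends to zero, and (1) gives $\|N_1h_1+N_2h_2\|^2\le(2+o(1))n\delta$. No convex combination of $h_1,h_2$ vanishes, so $N_i=O(\sqrt n)$ and the subsequence exists.

Fano's inequality gives $(1-P_e)\log M_i-\log2\le\sum_t\mathbb I(W_i;Y_{j,t}\mid V_{j,t})$. Values of $V_{j,t}$ with $X_{j,t}=1$ force $X_{i,t}=\pi_{i,t}=0$ and contribute nothing. For the other values, bound the mutual information by the average relative entropy with respect to $P_{i,0}$. The equality in (2) holds because a Bernoulli($p$) input to link $i$ has mutual information $pD_i-\mathbb D(P_{i,p}\|P_{i,0})$. ∎

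## V. Main Results

The standing assumptions apply throughout. We begin with the keyless baseline.

**Theorem 5.1.** Let the channel be fully noisy. Then $\mathcal C_\emptyset\subseteq\mathcal R_{\rm PTS}$. If $D_i>E_i$ for at least one $i$, a maximal point $r$ of $\mathcal R_{\rm PTS}$ belongs to $\mathcal C_\emptyset$ if and only if
$$\sum_i r_i\,\frac{E_i-D_i}{D_i}\le0,$$
and deterministic codes then suffice. In particular, $\mathcal C_\emptyset=\mathcal R_{\rm PTS}$ if $D_i>E_i$ for both $i$.

The triangle $\mathcal R_{\rm PTS}$ is strictly smaller than $\mathcal R$ unless $h_1$ is a positive multiple of $h_2$. Theorem 5.1 therefore contradicts [1, Thm. 5.2]. The scheme in [1] computes each schedule from previously decoded messages. A decoding error can then cause a collision, and any positive collision probability makes the relative entropy infinite. A pre-shared key avoids this, and our main result says how much key is needed.

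**Theorem 5.2.** For every $\kappa\geq0$, $\mathcal C(\kappa)\subseteq\mathcal R$. A maximal point $r$ of $\mathcal R$ belongs to $\mathcal C(\kappa)$ if and only if $\kappa\ge\kappa^*(r)$, where
$$\kappa^*(r)=\begin{cases}\displaystyle\Big[\sum_{i=1}^2 r_i\,\frac{E_i-D_i-H_i}{D_i}\Big]^+&\text{if the channel is exposed},\\[2mm]0&\text{otherwise.}\end{cases}$$
Deterministic codes suffice for exposed channels. If $H_0>0$, deterministic keyless codes attain all of $\mathcal R$.

Thus, on an exposed channel, a pulse of User $i$ consumes $E_i$ nats of key and returns $D_i+H_i$. Only the balance summed over both users matters.

**Corollary 5.3.** Let $\Delta_i=D_i+H_i-E_i$ and $\gamma=[-\langle h_1,h_2\rangle]^+$. Then $\mathcal C(0)=\mathcal R$ if and only if the channel is not exposed or
$$\|h_2\|^2\Delta_1+\gamma\Delta_2\ge0\quad\text{and}\quad\|h_1\|^2\Delta_2+\gamma\Delta_1\ge0.\tag{4}$$

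*Proof.* By compactness, every point of $\mathcal R$ is dominated by a maximal one. The maximal points are the pairs $(a_1D_1,a_2D_2)$ with $a$ maximal in $\mathcal A$. Expanding the square shows that a point with $\|a_1h_1+a_2h_2\|^2=2$ is maximal exactly when $\langle h_i,a_1h_1+a_2h_2\rangle\ge0$ for both $i$. In $\mathbb R_+^2$, these inequalities define the cone generated by $(\|h_2\|^2,\gamma)$ and $(\gamma,\|h_1\|^2)$. Condition (4) says that $\sum_ia_i\Delta_i\ge0$ on this cone. ∎

To describe the remaining throughput pairs, let
$$\mathcal G(\mathcal A,\kappa)=\Big\{r\in\mathbb R_+^2:\ r_i\le a_id_i,\ \sum_ia_i(e_i-d_i)\le\kappa\ \text{ for some }a\in\mathcal A,\ (d_i,e_i)\in\mathcal K_i\Big\}.$$

**Theorem 5.4.** We have $\mathcal C(\kappa)\supseteq\mathcal G(\mathcal A,\kappa)$ for all $\kappa\ge0$, with equality for ordered channels. If the channel is ordered and fully noisy, and $D_i>E_i$ for some $i$, then $\mathcal C_\emptyset=\mathcal G(\mathcal A_{\rm PTS},0)$.

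We do not determine $\mathcal C(\kappa)$ in full for every exposed channel, nor $\mathcal C_\emptyset$ for every channel.

*Example 1.* Complete the channel of [1, Tables I–III] so that $Y_1,Y_2$ are conditionally independent and their unspecified marginals are positive. It is fully noisy and physically degraded in the sense of [1], with $\|h_1\|^2=\frac{13}{60}$, $\|h_2\|^2=\frac{23}{120}$ and $\langle h_1,h_2\rangle=\frac7{120}$. In the direction $a_1=a_2$, the region $\mathcal C(0)=\mathcal R$ exceeds $\mathcal C_\emptyset$ by the factor $(\|h_1\|+\|h_2\|)/\|h_1+h_2\|\approx1.25$.

*Example 2.* Let $Q_0=(\frac13,\frac13,\frac13)$, $Q_1=(\frac12,\frac14,\frac14)$ and $Q_2=(\frac14,\frac12,\frac14)$. Then $\|h_i\|^2=\frac18$, $\gamma=\frac1{16}$ and $E_1=E_2=\frac12\log\frac98$. Condition (4) holds whenever $D_1\ge3E_1$. In that case all of $\mathcal R$ is attained at zero key throughput, however small $D_2>0$ is.

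*Example 3.* Take independent cascades of binary symmetric channels $X_1\to Y_2\to Z'$ and $X_2\to Z''\to Y_1$, with crossover probabilities in $(0,\frac12)$. Let $Z$ be the alarm under a collision and $(Z',Z'')$ otherwise. This channel is ordered and fully noisy, with $D_1>E_1$ and $D_2<E_2$. Theorem 5.4 gives its region at every key throughput and also without a key.

## VI. Proofs of Main Results

### A. Achievability and Converse Proof of Theorem 5.1

**Proposition 6.1.** If $D_i>E_i$ for some $i$, then $\mathcal G(\mathcal A_{\rm PTS},0)\subseteq\mathcal C_\emptyset$. Deterministic codes suffice when $(d_i,e_i)=(D_i,E_i)$ for both users.

*Proof.* The vectors $(a_i,a_id_i,a_ie_i)_{i=1,2}$ with $a\in\mathcal A_{\rm PTS}$ and $(d_i,e_i)\in\mathcal K_i$ form a convex set. Mixing in a small multiple of a vector that uses only a link with $D_i>E_i$, we may assume $\sum_ia_i(e_i-d_i)<0$. By symmetry, assume $a_1(d_1-e_1)>0$.

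Give User $i$ a fixed fraction $\lambda_i=a_i\|h_i\|/(a_1\|h_1\|+a_2\|h_2\|)$ of the slots, with User 1 first. Apply Lemma 4.3 with $\beta_i=a_i\sqrt\delta$ and $m''=0$:

- User 1 takes $k=0$, $m'=(\beta_1e_1+\epsilon)\sqrt n$ and $m=(\beta_1(d_1-e_1)-2\epsilon)\sqrt n$.
- If $a_2>0$, User 2 takes $m=0$ and $m'=[\beta_2d_2-\epsilon]^+\sqrt n$, with User 1's message $W$ as its key.

The hypotheses of the lemma hold for small $\epsilon$. Up to negligible distance, the second key is common, uniform and independent of the eavesdropper's observation of the first segment. Collisions are impossible. By Lemma 4.2 and (1), the relative entropy tends to
$$\sum_{i:a_i>0}\frac{\delta a_i^2\|h_i\|^2}{2\lambda_i}=\frac\delta2\big(a_1\|h_1\|+a_2\|h_2\|\big)^2\le\delta .$$
Let $\epsilon\to0$. ∎

**Proposition 6.2.** For keyless codes on a fully noisy channel, the limit $a$ in Lemma 4.4 lies in $\mathcal A_{\rm PTS}$.

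*Proof.* We claim that the support of $(V_{1,t},V_{2,t})$ is the product of the two marginal supports. For $t=1$ this follows from independence. Suppose it holds at $t$, and let $(v_1,y_1)$ and $(v_2,y_2)$ be individually possible views at $t+1$. Then $(v_1,v_2)$ has positive probability, so it produces no collision. By full noisiness, $(y_1,y_2)$ has positive probability given $(v_1,v_2)$. This proves the claim.

Consequently, if each user could pulse in slot $t$, they would collide with positive probability. The sets $\{t:\mathbb P(X_{i,t}=1)>0\}$ are therefore disjoint. Let $n_i$ be their sizes, and let $\delta_i=n_i\mathbb D(Q_{i,N_i/n_i}\|Q_0)$, or $0$ if $n_i=0$. The first inequality in (3) and convexity give $\delta_1+\delta_2\le\delta+o(1)$. Moreover,
$$N_i\|h_i\|\le\sqrt{2n_i\delta_i}+o(\sqrt n).$$
When $n_i\le n^{1/4}$, this follows from $N_i\le n_i$. Otherwise $\delta_i/n_i\to0$, and it follows from (1). Cauchy–Schwarz now gives $\sum_iN_i\|h_i\|\le\sqrt{2n\delta}+o(\sqrt n)$. ∎

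These propositions prove Theorem 5.1 except for the necessity of its inequality. If a maximal $r\in\mathcal R_{\rm PTS}$ is achieved without a key, Lemma 4.4 and Proposition 6.2 force $r_i=a_iD_i$. Necessity then follows from Proposition 6.5 below, with $\kappa=H_1=H_2=0$.

### B. Achievability Proof of Theorems 5.2 and 5.4

**Proposition 6.3.** Let $a\in\mathcal A$ and let $(d_i,e_i,f_i)$ be admissible. Then $(a_1d_1,a_2d_2)\in\mathcal C(\kappa)$ for $\kappa=[\sum_ia_i(e_i-d_i-f_i)]^+$.

*Proof.* As in [1], secret messages are recycled from block to block. Here they select codewords only, and never affect the schedule.

*a) Schedule.* Use the $B$ blocks of Lemma 4.1, with $B$ pre-shared bits fixing the order of the users. Leftover slots are silent. No collision is possible, even after a decoding error.

*b) Key pool.* In each of its segments, User $i$ applies Lemma 4.3 with $\beta_i=a_i\sqrt\delta/B$, $\epsilon=B^{-2}$, $m'=0$, and equality in the three length conditions. Each user keeps a copy of a pool of key bits. A block removes from the pool its two keys, of total length $k_{\rm tot}$. It then appends its two messages and two strings $F$, of total length $m_{\rm tot}$. We have
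$$k_{\rm tot}-m_{\rm tot}\le\Big(\sum_i\beta_i(e_i-d_i-f_i)+6\epsilon\Big)\sqrt n .$$
The pool is never exhausted if its initial length is
$$k_{\rm tot}+(B-1)[k_{\rm tot}-m_{\rm tot}]^+\le(\kappa+O(1/B))\sqrt{n\delta}.$$

*c) Chaining.* Fix the schedule. Call the situation after a block *ideal* if no error has occurred, the two pools coincide and are uniform, and the eavesdropper's past is independent of the pool, with law the product of the scheduled laws $\Pi_i$.

Starting from an ideal situation, the next block uses independent uniform keys, and the rest of the pool is independent of that block. By Lemma 4.3, the result is negligibly far from ideal. Total variation contracts under the operation of a block, so the distances add over the $B$ blocks.

*d) Covertness.* Averaging over the schedule, $P_e$ is negligible and the eavesdropper's law on the blocks is negligibly far from $\Pi^{\otimes B}$. Lemmas 4.1 and 4.2 bound the limiting relative entropy by $\delta+O(1/B)$. The throughputs are at least $a_id_i-O(1/B)$. Let $B\to\infty$. ∎

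Taking $f_i=0$ gives the inner bound of Theorem 5.4. Taking $(d_i,e_i,f_i)=(D_i,E_i,H_i)$ gives achievability in Theorem 5.2 for exposed channels, with deterministic codes.

**Proposition 6.4.** If the channel is not exposed, then $\mathcal R\subseteq\mathcal C(0)$. If $H_0>0$, deterministic keyless codes suffice.

*Proof.* The preceding scheme approaches any point of $\mathcal R$ with $B$ schedule bits and a pool of length $b\sqrt n$, for some constant $b$. We generate the pool in a preamble. Fix a small $\epsilon>0$ and let $\ell=\lfloor\epsilon n\rfloor$.

*a) The case $H_0>0$.* Both users stay silent for $\ell$ slots and hash the sequence $c_0(Y_{1,t})=c_0(Y_{2,t})$. By (F3) in Appendix A and Hoeffding's inequality, they obtain $\Omega(n)$ nats that are negligibly far from uniform and independent of $Z^\ell$. Their copies agree with probability one, so these bits can also set the schedule.

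*b) The case $H_0=0$.* In state $0$ we have $c_0(Y_1)=c_0(Y_2)=\phi(Z)$ for some $\phi$ on $\mathcal Z_0$. As the channel is not exposed, there is an $i$ such that $c_0(Y_j)\ne\phi(Z)$ with probability $q>0$ in state $i$.

For $\ell$ slots, User $i$ sends independent, privately generated pulses with probability $\alpha=\epsilon\sqrt n/\ell$. User $j$ records $\Theta_t=c_0(Y_{j,t})$. For $\theta\ne\phi(z)$,
$$\mathbb P(\Theta_t=\theta\mid Z_t=z)\le\alpha Q_i(z)/Q_{i,\alpha}(z)=O(n^{-1/2}).$$
By Chernoff's bound, except with negligible probability there are at most $2\epsilon\sqrt n$ pulses and at least $q\epsilon\sqrt n/2$ slots with $\Theta_t\ne\phi(Z_t)$. On this event, $-\log P(\Theta^\ell|Z^\ell)=\Omega(\sqrt n\log n)$. By (F3), some hash of $\Theta^\ell$ of length $b\sqrt n$ is negligibly far from uniform and independent of $Z^\ell$. This hash will be the pool.

User $i$ knows $\Theta_t$ in every slot where it was silent, so it has at most $|\mathcal Y_j|^{2\epsilon\sqrt n}$ candidates for $\Theta^\ell$. By a union bound over a random hash, some second hash of length $3\epsilon\sqrt n\log|\mathcal Y_j|$ identifies the right candidate with negligible error probability.

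User $j$ encrypts this second hash with a pre-shared one-time pad. It sends the result in $\ell$ further slots, using Lemma 4.3 with $(d,e)=(D_j,E_j)$, $m'=0$ and $\beta=O(\epsilon)$. Because of the pad, the eavesdropper's observation of this stage is independent of the first stage. The pad and the key of this stage have total length $O(\epsilon\sqrt n)$. The schedule bits are pre-shared, so collisions remain impossible. By (1), the product law that approximates the preamble has relative entropy $O(\epsilon)$.

In both cases, run the scheme of Proposition 6.3 on the remaining slots, apply Lemma 4.2, and let $\epsilon\to0$ and $B\to\infty$. ∎

### C. Converse Proof of Theorem 5.2

Lemma 4.4 gives $\mathcal C(\kappa)\subseteq\mathcal R$, and it forces $r_i=a_iD_i$ when $r$ is maximal. It remains to prove the following.

**Proposition 6.5.** Let the channel be exposed. If codes of key throughput at most $\kappa$ achieve $r$, and the limit in Lemma 4.4 satisfies $r_i=a_iD_i$ for both $i$, then $\kappa\ge\sum_ia_i(E_i-D_i-H_i)$.

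We need a known form of hypercontractivity [11], [12]. Appendix B gives a direct proof.

**Lemma 6.6.** If the support of the law of $(Y_1,Y_2)$ is the edge set of a connected bipartite graph, there is $\eta\in(0,1]$, depending only on this law, such that every jointly distributed $O$ satisfies
$$\mathbb I(O;Y_1)+\mathbb I(O;Y_2)\le(2-\eta)\,\mathbb I(O;Y_1,Y_2).$$

*Proof of Proposition 6.5.* We work along the subsequence of Lemma 4.4. By (2),
$$L_1+L_2=o(\sqrt n).\tag{5}$$
We construct a transcript that records almost all pulses, bound its entropy, and deduce a bound on $\mathbb H(Z^n)$. Write $V_t=(V_{1,t},V_{2,t})$ and $Y_t=(Y_{1,t},Y_{2,t})$, and let $X_t$ be the state of slot $t$. **In steps a)–c), all entropies and mutual informations are also conditioned on $G$.**

*a) The transcript.* Define User $j$'s guess of the state by
$$\xi_{j,t}=\begin{cases}j&\text{if }X_{j,t}=1,\\ i&\text{if }\pi_{i,t}>1/2,\\0&\text{otherwise.}\end{cases}$$
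The first two cases are exclusive, and $\xi_{j,t}$ is a function of $(G,V_{j,t})$. Call slot $t$ *bad* if either guess differs from $X_t$.

By Pinsker's inequality, a Bernoulli($p$) input to link $i$ has mutual information at least $2p(1-p)\mathbb V(P_{i,1},P_{i,0})^2$. Also,
$$\mathbb P(\xi_{j,t}\ne X_t)=\mathbb E\min(\pi_{i,t},1-\pi_{i,t})\le2\,\mathbb E[\pi_{i,t}(1-\pi_{i,t})].$$
By (5), the expected number of bad slots is $o(\sqrt n)$. Hence the expected number of slots with $\xi_{j,t}\ne0$ is $O(\sqrt n)$.

Let $J_t=i$ if User $i$ pulses and $\xi_{j,t}=i$, and let $J_t=0$ if this holds for neither user. Let $\Theta_t=c_{J_t}(Y_{j,t})$, where $j$ is a silent user. If both are silent, the two choices agree. Set $O_t=(J_t,\Theta_t)$ and $O=O^n$. Both $O^{t-1}$ and $J_t$ are functions of $(G,V_t)$.

*b) Each user almost knows the transcript.* User $j$ can estimate $O_t$ by $(\xi_{j,t},c_{\xi_{j,t}}(Y_{j,t}))$. The estimate is correct whenever $\xi_{j,t}=0$, and also whenever the slot is not bad.

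Fix $\tau\in(0,1)$, and let $\mathcal O$ be the finite alphabet of $O_t$. When $\xi_{j,t}\ne0$, bound the conditional entropy of $O_t$ by its cross-entropy against a law that gives mass at least $1-\tau$ to the estimate and at least $\tau/|\mathcal O|$ to every letter. This yields
$$\sum_t\mathbb H(O_t|V_{j,t},Y_{j,t})\le O(\sqrt n)\log\frac1{1-\tau}+o(\sqrt n)\log\frac{|\mathcal O|}\tau .$$
Since $\tau$ is arbitrary, the sum is $o(\sqrt n)$.

Define $\varepsilon_{j,t}=\mathbb I(V_{i,t};Y_{j,t},O_t\mid V_{j,t},O^{t-1})$. The chain rule and memorylessness give
$$\varepsilon_{j,t}\le\mathbb I(X_{i,t};Y_{j,t}|V_{j,t})+\mathbb H(O_t|V_{j,t},Y_{j,t}).$$
Together with (5), this shows
$$\sum_{j,t}\varepsilon_{j,t}=o(\sqrt n).\tag{6}$$

*c) Entropy of the transcript.* Expand $\mathbb H(O)=\mathbb I(O;V_{n+1})$ slot by slot. As $\Theta_t$ is a function both of $O$ and of $(G,V_t,Y_t)$,
$$\Lambda:=\mathbb H(O)-\sum_t\mathbb H(\Theta_t|V_t)=\mathbb I(O;V_{1,1},V_{2,1})+\sum_t\mathbb I(O;Y_t|V_t,\Theta_t).\tag{7}$$
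Next expand $\mathbb H(O)=\mathbb I(O;V_{j,n+1},O)$:
$$\mathbb H(O)=\mathbb I(O;V_{j,1})+\sum_t\mathbb I(O;Y_{j,t},O_t\mid V_{j,t},O^{t-1}).$$
Adding $V_{i,t}$ to the first argument bounds the $t$-th summand by
$$\varepsilon_{j,t}+\mathbb I(O;Y_{j,t},O_t|V_t)=\varepsilon_{j,t}+\mathbb H(\Theta_t|V_t)+\mathbb I(O;Y_{j,t}|V_t,\Theta_t).$$
Summing over $j=1,2$ and using (6), we get
$$2\Lambda\le\sum_j\mathbb I(O;V_{j,1})+\sum_t\sum_j\mathbb I(O;Y_{j,t}|V_t,\Theta_t)+o(\sqrt n).\tag{8}$$

The initial views are independent given $G$, so the first sum in (8) is at most $\mathbb I(O;V_{1,1},V_{2,1})$.

For the second sum, note that $(G,V_t)$ determines whether slot $t$ is bad. If it is not, then $J_t=X_t$. Given $(G,V_t,\Theta_t)$, the pair $Y_t$ then follows the channel law of that state conditioned on one connected component. There are finitely many such laws, so Lemma 6.6 applies to all of them with a single $\eta>0$. A bad slot contributes at most $\log(|\mathcal Y_1||\mathcal Y_2|)$.

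Comparing with (7) gives $2\Lambda\le(2-\eta)\Lambda+o(\sqrt n)$, so $\Lambda=o(\sqrt n)$. Writing the conditioning on $G$ explicitly again,
$$\mathbb H(O|G)=\sum_t\mathbb H(\Theta_t|G,V_t)+o(\sqrt n)\le\sum_t\mathbb H(\Theta_t|J_t)+o(\sqrt n).\tag{9}$$

*d) Relative entropy analysis.* By (9),
$$\mathbb H(Z^n)\le\mathbb H(G)+\mathbb H(O|G)+\sum_t\mathbb H(Z_t|O_t)\le\log(M_1M_2K)+\sum_t\mathbb H(\Theta_t,Z_t|J_t)+o(\sqrt n).$$
Therefore
$$\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\ge\sum_t\Big[-\mathbb E\log Q_0(Z_t)-\mathbb H(\Theta_t,Z_t|J_t)\Big]-\log(M_1M_2K)-o(\sqrt n).$$
We evaluate the bracket conditionally on $J_t$.

- If $J_t=0$, exposure gives $\Theta_t=\phi(Z_t)$. The value is $\mathbb D(P_{Z_t|J_t=0}\|Q_0)\ge0$.
- The event $J_t=i$ is determined before the outputs of slot $t$ are drawn, and it implies $X_t=i$. So $(\Theta_t,Z_t)$ has the law of $(c_i(Y_1),Z)$ in state $i$. The value is $E_i-H_i$.

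Since $\sum_t\mathbb P(J_t=i)=N_i-o(\sqrt n)$ and $\log M_i\le N_iD_i+o(\sqrt n)$, covertness implies
$$\log K\ge\sum_iN_i(E_i-D_i-H_i)-o(\sqrt n).\qquad∎$$

### D. Converse Proof of Theorem 5.4

*a) Dependence balance.* Let $T_t=(G,Z^{t-1})$, $U_{i,t}=(T_t,V_{j,t})$ and $\Phi_t=\mathbb I(V_{1,t};V_{2,t}|T_t)$. Then $\Phi_1=0$ and $\Phi_{n+1}\ge0$. The chain rule gives
$$\mathbb I(V_{1,t};V_{2,t}|T_t,Z_t)=\Phi_t+\sum_i\mathbb I(V_{i,t};Z_t|U_{i,t})-\mathbb I(V_t;Z_t|T_t),$$
$$\Phi_{t+1}=\mathbb I(V_{1,t};V_{2,t}|T_t,Z_t)+\sum_i\mathbb I(V_{i,t};Y_{j,t}|U_{i,t},Z_t)+\mathbb I(Y_{1,t};Y_{2,t}|V_t,T_t,Z_t).$$
The last term vanishes for an ordered channel. By memorylessness,
$$\Phi_{t+1}-\Phi_t=\sum_i\mathbb I(X_{i,t};Y_{j,t},Z_t|U_{i,t})-\mathbb I(X_t;Z_t|T_t).$$
Moreover,
$$\sum_t\mathbb I(X_t;Z_t|T_t)=\sum_iN_iE_i-\mathbb I(G;Z^n)-\mathbb D(\widehat Q^n\|Q_0^{\otimes n}).$$
Set $\Gamma_i=\sum_t\mathbb I(X_{i,t};Y_{j,t},Z_t|U_{i,t})$. Summing over $t$ and using $\mathbb I(G;Z^n)\le\log(M_1M_2K)$ yields
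$$\sum_i\big(N_iE_i-\Gamma_i-\log M_i\big)\le\log K+O(1).\tag{10}$$

*b) Throughput analysis.* Let $p_{i,t}=\mathbb P(X_{i,t}=1|U_{i,t})$ and
$$(\bar d_i,\bar e_i)=\frac1{N_i}\sum_t\mathbb E\big[p_{i,t}\,\big(d_i(p_{i,t}),e_i(p_{i,t})\big)\big]\in\mathcal K_i,$$
choosing any point of $\mathcal K_i$ if $N_i=0$. Since $\pi_{i,t}=\mathbb E[p_{i,t}|G,V_{j,t}]$, convexity and (2) give $\log M_i\le N_i\bar d_i+o(\sqrt n)$. There are two cases for each link.

- If $X_i-Z-Y_j$, then $\Gamma_i=N_i(E_i-\bar e_i)$. The $i$-th summand of (10) is at least $N_i(\bar e_i-\bar d_i)-o(\sqrt n)$. Choose $(d_i,e_i)=(\bar d_i,\bar e_i)$.
- If $X_i-Y_j-Z$, then $\Gamma_i=N_i(D_i-\bar d_i)$. The summand is at least $N_i(E_i-D_i)-o(\sqrt n)$. Choose $(d_i,e_i)=(D_i,E_i)$.

With these choices,
$$\log M_i\le N_id_i+o(\sqrt n),\qquad\sum_iN_i(e_i-d_i)\le\log K+o(\sqrt n).$$
Lemma 4.4 and compactness of $\mathcal K_i$ give $r\in\mathcal G(\mathcal A,\kappa)$. For keyless codes on a fully noisy channel, Proposition 6.2 gives $r\in\mathcal G(\mathcal A_{\rm PTS},0)$, which matches Proposition 6.1. ∎

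## Appendix A: Proof of Lemma 4.3

We use three standard one-shot bounds. Here $\imath$ is the information density and $\theta$ is any threshold.

**(F1)** [17] With $M$ independent codewords drawn from $P_U$, the expected decoding error probability is at most $\mathbb P(\imath(U;Y)\le\theta)+Me^{-\theta}$.

**(F2)** [18] If one of these codewords is chosen uniformly, the expected total variation distance between the output law and $P_Z$ is at most $\mathbb P(\imath(U;Z)>\theta)+\sqrt{e^\theta/M}$.

**(F3)** (Leftover hashing; cf. [19].) Let $\psi$ be a uniformly random function into $M$ values. The expected distance between the law of $(\psi(C),T)$ and the product of the uniform law and $P_T$ is at most $\mathbb P(-\log P(C|T)<\theta)+\sqrt{Me^{-\theta}}$. Indeed, after the pairs with $P(c|t)>e^{-\theta}$ are discarded, the conditional mass sent to each value has variance at most $e^{-\theta}/M$.

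*a) Codebook.* Write $(d,e)=\sum_{u=1}^3\omega_u(d_i(p_u),e_i(p_u))$ as a convex combination. By continuity we may take all $p_u>0$, changing $\beta d$ and $\beta e$ by less than $\epsilon/4$. If $(d,e)=(D_i,E_i)$, use only $p_1=1$.

Let $U=u$ with probability $\alpha\omega_u/p_u$, and $U=0$ otherwise. Set $p_0=0$. Draw an independent codeword from $P_U^{\otimes\ell}$ for each value of the messages and key. For the letter $u$, the transmitter pulses with probability $p_u$, so the overall pulse probability is $\alpha$.

*b) Reliability and resolvability.* We have
$$\mathbb I(U;Y_j)=\sum_uP_U(u)\,\mathbb D(P_{i,p_u}\|P_{i,0})-\mathbb D(P_{i,\alpha}\|P_{i,0})=\alpha d+O(\alpha^2),$$
and likewise $\mathbb I(U;Z)=\alpha e+O(\alpha^2)$. By absolute continuity, both information densities are almost surely bounded uniformly in $n$, and they are $O(\alpha)$ when $U=0$. Their second moments are thus $O(\alpha)$. By Bernstein's inequality, their sums over $\ell$ slots deviate from their means by more than $\epsilon\sqrt n/8$ with negligible probability.

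Apply (F1) to the $e^{m+m'}$ codewords for each key value, with $\theta=(\beta d-\epsilon/2)\sqrt n$. If $m+m'=0$, there is nothing to decode. Apply (F2) to the $e^{m'+k}$ codewords for each value of $W$, with $\theta=(\beta e+\epsilon/2)\sqrt n$. Both bounds are negligible.

*c) Extraction.* If $m''>0$, then $f=H_i$ and $U=X_i$. Let $C_t=c_i(Y_{i,t})$ in slots with a pulse, and let $C_t$ be a fixed symbol elsewhere. After correct decoding, both users know $C^\ell$.

Let $T$ consist of the messages, the key and $Z^\ell$. Averaged over the codebook, $-\log P(C^\ell|T)$ is a sum of $\ell$ independent bounded terms, each with mean $\alpha H_i$ and second moment $O(\alpha)$. Put $F=\psi(C^\ell)$. By Bernstein's inequality and (F3) with $\theta=(\beta f-\epsilon/2)\sqrt n$, the expected distance of $F$ from being uniform and independent of $T$ is negligible.

The sum of the three expected quantities is negligible, so one codebook and one $\psi$ make all three negligible. The triangle inequality completes the proof. ∎

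## Appendix B: Proof of Lemma 6.6

Let $P$ be the law of $(Y_1,Y_2)$, with $m$ edges in its support and smallest positive mass $p$. For a law $\mu\ll P$ with marginals $\mu_1,\mu_2$, set
$$s=2\,\mathbb D(\mu\|P)-\mathbb D(\mu_1\|P_1)-\mathbb D(\mu_2\|P_2)=\mathbb D(\mu\|\mu_1P_{Y_2|Y_1})+\mathbb D(\mu\|\mu_2P_{Y_1|Y_2}).$$
Let $f=\sqrt{\mu/P}$ and $g_k=\sqrt{\mu_k/P_k}$. Since $\mathbb D(\mu\|\nu)\ge\sum(\sqrt\mu-\sqrt\nu)^2$,
$$s\ge\sum_{k=1}^2\mathbb E_P\big[(f(Y_1,Y_2)-g_k(Y_k))^2\big].$$
Hence the values of $f$ on two edges sharing a vertex differ by at most $2\sqrt{s/p}$. By connectedness, any two values differ by at most $2m\sqrt{s/p}$. Since $\mathbb E_Pf^2=1$, the number $1$ lies between the extreme values of $f$, so $|f-1|\le2m\sqrt{s/p}$. Using $\mathbb E_P(f+1)^2\le4$, we obtain
$$\mathbb D(\mu\|P)\le\mathbb E_P(f^2-1)^2\le16m^2s/p .$$
With $\eta=p/(16m^2)$, this reads $\mathbb D(\mu_1\|P_1)+\mathbb D(\mu_2\|P_2)\le(2-\eta)\mathbb D(\mu\|P)$. Take $\mu=P_{Y_1Y_2|O=o}$ and average over $o$. ∎
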